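# Sharp Width Thresholds for Finite-Sample Subspace Identification in Nonlinear Multi-view CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide the encoders of nonlinear canonical correlation analysis (CCA) can be before a finite sample stops identifying the shared subspace. For Gaussian sources, Han, Matthes and Shen prove that order $d$ samples suffice at width $d$ if the representations are sub-Gaussian. We show that no overcomplete maximizer of the pairwise population objective is sub-Gaussian, and we find what survives without this hypothesis.

Let $t$ be the largest canonical correlation and $r$ the number of correlated directions. For arbitrary fixed encoders that contain the signal, with no moment assumption, the rate $\sqrt{d/n}$ holds up to width $n^{(1-t)/2}(\log n)^{t/2}$, and this threshold is sharp. For the population maximizers, the sharp threshold is $n^{(1-t)/2}(\log n)^{(t+r)/2}$ when $t$ is simple. Beyond it, the estimated subspace becomes orthogonal to the true one. The required sample size is thus $d^{2/(1-t)+o(1)}$, which increases as the views become more correlated. Under an exponential prior, no polynomial sample size suffices.

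## 1 Introduction

Nonlinear CCA extracts the structure shared by several views by whitening learned features and maximizing their correlation. The dimension of that structure is rarely known, so it is natural to use more features than there are shared factors.

Han, Matthes and Shen (2026a), cited below as HMS, support this choice for Gaussian sources. Under a spectral gap, two-view population maximizers contain the correlated subspace at every width $d\ge r$. Their finite-sample result (HMS, Theorem 5.3) recovers this subspace from fixed encoders at rate $\sqrt{d/n}$, assuming sub-Gaussian representations. However, the extra coordinates of a population maximizer are polynomials of degree at least two, which are never sub-Gaussian. The finite-sample result therefore covers the maximizers only when $d=r$.

We ask how far that result extends without a tail condition. The answer is governed by observations that are extreme in both views. A space of $d$ features can single out about $d$ extreme observations in each view, and an observation singled out in both produces a sample canonical correlation near one. For Gaussian sources, the expected number of such observations is roughly $n(d/n)^{2/(1+t)}$, which reaches one at $d\approx n^{(1-t)/2}$. We prove that this obstruction occurs for the population maximizers themselves, and that no encoder meets an earlier one.

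Our contributions are:

- We prove recovery at rate $\sqrt{d/n}$ for all measurable encoders that contain the signal, up to an explicit width, with a matching counterexample.
- We determine the corresponding threshold for population maximizers, including its logarithmic factor when the top correlation is simple.
- We transfer both conclusions to the multi-view intersection filter of HMS.
- We show that under an exponential prior, population maximizers fail beyond width $(\log n)^{3/2}$.

## 2 Related Work

**Identifiability of Nonlinear CCA.** The population theory rests on the polynomial expansions of Lancaster (1958) and Eagleson (1964). Han, Matthes and Shen (2026b) derive two-view affine identifiability, and prove consistency assuming uniform convergence of the sample covariances. HMS is the closest work. Our lower bounds do not contradict its finite-sample theorem, whose tail hypothesis fails for our examples or holds only with a growing constant.

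**Sample CCA in Growing Dimension.** For Gaussian data and linear mixtures of independent coordinates, consistency is lost when $d$ is proportional to $n$ (Cai and Zhang, 2018; Bao et al., 2019; Ma and Yang, 2021; Bykhovskaya and Gorin, 2023). In infinite dimension, unregularized CCA degenerates (Leurgans et al., 1993; Fukumizu et al., 2007). Neither theory covers many nonlinear features of a few Gaussian variables, and we know of no earlier threshold for that setting whose exponent depends on the correlation. The spurious directions resemble those caused by dangling sets in spectral clustering (Zhang and Rohe, 2018).

**Leverage and Joint Extremes.** Clipping combined with VC bounds is standard in distribution-free regression (Györfi et al., 2002). Bounding leverage against a subsample by exchangeability appears in Cohen et al. (2015). That polynomials isolate points where a discrete measure is sparse is the saturation effect of Rakhmanov (1996). The exponent $2/(1+t)$ is the Gaussian joint-tail exponent of Ledford and Tawn (1996).

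## 3 Problem Formulation

**Multi-view Generative Process.** We use the model of HMS:
$$\mathbf x_i=\mathbf g_i(\mathbf s_i),\qquad \mathbf s_i=\mathbf A_i\mathbf c+\boldsymbol\epsilon_i,\qquad i\in[N].$$
The maps $\mathbf g_i$ are invertible, and $\mathbf c,\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_N$ are independent standard Gaussian vectors.

Fix two views. Whitening and rotating their sources gives standard Gaussian vectors $\mathbf u,\mathbf v$ with $\mathbb E\,u_av_b=t_a\delta_{ab}$. Here
$$1>t:=t_1\ge\dots\ge t_r>0,\qquad t_a=0\ \text{ for }a>r.$$
The following condition, which is Assumption 2 of HMS, holds throughout.

**Assumption 1 (First-Order Canonical Dominance).** $\Delta:=t_r-t^2>0$.

**Encoders.** By invertibility, the encoders can be written as measurable maps $\mathbf h(\mathbf u),\mathbf h'(\mathbf v)\in\mathbb R^d$. As in HMS, they do not depend on the sample. Let $\mathcal F$ be the span of the constant function and the components of $\mathbf h$. Primes denote the corresponding objects for the second view.

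**Definition 1 (Identifying Encoders).** The pair is *identifying* if $u_1,\dots,u_r\in\mathcal F$ and $v_1,\dots,v_r\in\mathcal F'$. It is *whitened* if both maps have mean zero and identity covariance. A *population maximizer* is a whitened pair that maximizes the nuclear norm of $\mathbf R:=\mathbb E\,\mathbf h\mathbf h'^\top$.

**Estimation Objective.** We observe $n$ independent pairs $(\mathbf u^{(k)},\mathbf v^{(k)})$. Let $\mathbf Z$ be the centered $n\times d$ feature matrix divided by $\sqrt n$, and set
$$\widehat{\boldsymbol\Sigma}=\mathbf Z^\top\mathbf Z,\qquad \mathbf O=\mathbf Z\widehat{\boldsymbol\Sigma}^{-1/2},\qquad \widehat{\mathbf R}=\mathbf O^\top\mathbf O',$$
using pseudo-inverses if needed. Write $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ for the singular values of $\widehat{\mathbf R}$. The estimator of HMS is its leading $r$-dimensional left singular subspace $\widehat{\mathcal U}$, with ties broken arbitrarily.

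The estimated canonical scores span $\widehat{\mathcal Y}:=\mathbf O\,\widehat{\mathcal U}\subset\mathbb R^n$. Let $\mathbf U,\mathbf V$ be the centered $n\times r$ data matrices of $(u_1,\dots,u_r)$ and $(v_1,\dots,v_r)$, divided by $\sqrt n$. The target is $\mathcal Y:=\operatorname{col}(\mathbf U)$. Comparing these spaces requires no moments of the features. Corollary 1 converts the comparison to the feature-space error used by HMS.

We let $n\to\infty$ with $t_1,\dots,t_r$ fixed. The width and the encoders may vary arbitrarily with $n$, subject to $r\le d\le n/\log^3n$.

**Definition 2 (Recovery and Breakdown).** Sample CCA *recovers* if, for each fixed $\delta\in(0,1)$, with probability at least $1-\delta-o(1)$,
$$\|\sin\Theta(\widehat{\mathcal Y},\mathcal Y)\|\le\frac3\Delta\cdot\frac{\sqrt d+\sqrt{\log(2/\delta)}}{\sqrt n}.$$
It *breaks down* if, in probability, $\hat\sigma_r\to1$ and all principal angles between $\widehat{\mathcal Y}$ and $\mathcal Y$ tend to $\pi/2$.

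## 4 Preliminaries

**Notations.** We write $\mathbb E_n,\mathbb P_n$ for sample averages and $\bar\Phi$ for the standard normal upper tail. Unmarked matrix norms are operator norms. Constants $c,C$, and those implicit in $\asymp$, may depend on $t_1,\dots,t_r$. "With high probability" means with probability tending to one.

### 4.1 Population Maximizers

By Mehler's formula, the operator $\mathcal Tg=\mathbb E[g(\mathbf v)\mid\mathbf u]$ on centered functions has nonzero singular values $t_{\mathbf n}=\prod_at_a^{n_a}$, for $\mathbf 0\ne\mathbf n\in\mathbb N_0^r$. Its singular functions are the normalized Hermite polynomials $\Psi_{\mathbf n}$.

**Lemma 1 (Structure of Maximizers).** Every population maximizer is identifying. Its space $\mathcal F$ consists of polynomials in $u_1,\dots,u_r$ of degree at most $4rd^{1/r}$, and contains all those of degree at most $d^{1/r}/2$. If $d>r$, then $\mathbf h$ is not sub-Gaussian.

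### 4.2 Leverage

Put $\mathbf P=\mathbf O\mathbf O^\top$ and $\mathbf H=\mathbf P+\mathbf 1\mathbf 1^\top/n$. The matrix $\mathbf P\mathbf P'$ has the same nonzero singular values as $\widehat{\mathbf R}$, and its leading left singular subspace is $\widehat{\mathcal Y}$. The matrix $\mathbf H$ projects onto the evaluation vectors of $\mathcal F$. The *leverage* of observation $k$ is
$$\ell_k:=H_{kk}=\sup_{f\in\mathcal F}\frac{f(\mathbf u^{(k)})^2}{\sum_lf(\mathbf u^{(l)})^2},$$
with $0/0=0$. The leverages sum to at most $d+1$. Deleting other observations cannot decrease $\ell_k$.

## 5 Theory

### 5.1 Leverage Criteria

Both outcomes are decided by observations with high leverage in the two views at once.

**Lemma 2 (Recovery Criterion).** Suppose the encoders are identifying, $d\le n^{(1-t)/2+o(1)}$, and $\max_k\min(\ell_k,\ell'_k)\to0$ in probability. Then $\hat\sigma_{r+1}\le t^2+o_{\mathbb P}(1)$ and sample CCA recovers.

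**Lemma 3 (Breakdown Criterion).** Suppose the encoders are identifying, and there are sets $\mathcal Q_n$ with $n\,\mathbb P[(\mathbf u,\mathbf v)\in\mathcal Q_n]\to\infty$ and
$$\mathbb P\big[\min(\ell_1,\ell_1')<1-1/n\ \big|\ (\mathbf u^{(1)},\mathbf v^{(1)})\in\mathcal Q_n\big]\to0.$$
Then sample CCA breaks down.

### 5.2 Sharp Width Thresholds

Define
$$d^\star:=n^{(1-t)/2}(\log n)^{t/2},\qquad d^{\star\star}:=d^\star(\log n)^{r/2}.$$

**Theorem 5.1 (Arbitrary Identifying Encoders).**

(a) If $d/d^\star\to0$, sample CCA recovers for every identifying pair.

(b) If $d/d^\star\to\infty$, it breaks down for some whitened identifying pair.

**Theorem 5.2 (Population Maximizers).**

(a) If $t_1>t_2$ and $d/d^{\star\star}\to0$, sample CCA recovers for every population maximizer.

(b) If $d/d^{\star\star}\to\infty$, it breaks down for every population maximizer.

**Remark 1 (Sample size).** The threshold in Theorem 5.1 is $n\asymp d^{2/(1-t)}(\log d)^{-t/(1-t)}$. The power of $d$ always exceeds $2$. It is $4$ at $t=0.5$ and $20$ at $t=0.9$.

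**Remark 2 (Recovery without covariance concentration).** For odd $D$, the feature $u_1^D$ has variance at least $(D/e)^D$. With high probability its sample variance is at most $(4\log n)^D$. By Lemma 1, population maximizers therefore satisfy $\lambda_{\min}(\widehat{\boldsymbol\Sigma})\to0$ once $d/\log^rn\to\infty$. Recovery persists far beyond the widths at which the sample covariance is consistent.

### 5.3 Multiple Views, Other Priors and Other Estimators

For whitened identifying encoders, let $\mathcal U$ be the leading $r$-dimensional left singular subspace of $\mathbf R$. For each view, the intersection filter of HMS averages the projectors onto the $N-1$ pairwise estimates $\widehat{\mathcal U}$. It estimates the intersection of the corresponding spaces $\mathcal U$ by the leading eigenspace of this average.

**Corollary 1 (Feature-Space Error and Intersection Filter).** Let the encoders be whitened.

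1. Under part (a) of either theorem, $\|\sin\Theta(\widehat{\mathcal U},\mathcal U)\|=O_{\mathbb P}(\sqrt{d\log n/n})$. If this applies to every pair of views, the filter has the same rate.
2. For the encoders in part (b) of either theorem, $\widehat{\mathcal U}$ is asymptotically orthogonal to $\mathcal U$.
3. Suppose $\mathbf A_1=\dots=\mathbf A_N$ and $d/d^{\star\star}\to\infty$. For every maximizer of the sum of pairwise population objectives, the output of the filter is asymptotically orthogonal to the jointly correlated subspace.

HMS extend their population theory to Gamma priors. There the finite-sample obstruction is much stronger.

**Theorem 5.3 (Exponential Prior).** Let $s_i=c+\epsilon_i$ for $i=1,2$, where $c,\epsilon_1,\epsilon_2$ are independent unit exponentials. Let $u,v$ be the standardized sources, so that $r=1$ and $t=1/2$. If $d/(\log n)^{3/2}\to\infty$, sample CCA breaks down for every population maximizer.

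In the Gaussian model, breakdown is caused by whitening with the sample covariance. It can be avoided when the features are known to be whitened already.

**Proposition 1 (Trimming).** Let the encoders be whitened. Put $K=\sqrt{n/(d\log n)}$ and $\tilde{\mathbf h}=\mathbf h\,1\{\|\mathbf h\|^2\le Kd\}$. Then $\|\mathbb E_n\tilde{\mathbf h}\tilde{\mathbf h}'^\top-\mathbf R\|\to0$ in probability.

The proofs are in the supplementary material.

## 6 Discussion and Conclusion

The sub-Gaussian hypothesis of HMS can be removed entirely while keeping the rate $\sqrt{d/n}$ for the canonical scores. The price is a sample size of $d^{2/(1-t)+o(1)}$, and even exact population maximizers must pay it.

Our results are asymptotic and concern fixed encoders. The lower bounds apply to the unregularized estimator, and Proposition 1 shows that they are not information-theoretic. Two thresholds remain undetermined. When $t_1=t_2$, we place the threshold for maximizers only between $d^\star$ and $d^{\star\star}$. For the exponential prior, we prove only breakdown.

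## References

- Bao, Hu, Pan, Zhou (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Ann. Statist.* 47.
- Blumer, Ehrenfeucht, Haussler, Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
- Borell (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70.
- Boucheron, Bousquet, Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Brudnyi, Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* 7.
- Bykhovskaya, Gorin (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.
- Cai, Zhang (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46.
- Cohen, Lee, Musco, Musco, Peng, Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
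- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Eagleson (1964). Polynomial expansions of bivariate distributions. *Ann. Math. Statist.* 35.
- Fukumizu, Bach, Gretton (2007). Statistical consistency of kernel canonical correlation analysis. *JMLR* 8.
- Györfi, Kohler, Krzyżak, Walk (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.
- Han, Matthes, Shen (2026a). Provable subspace identification of nonlinear multi-view CCA. arXiv:2602.23785.
- Han, Matthes, Shen (2026b). Provable affine identifiability of nonlinear CCA under latent distributional priors. *AISTATS*; arXiv:2510.04758.
- Lancaster (1958). The structure of bivariate distributions. *Ann. Math. Statist.* 29.
- Ledford, Tawn (1996). Statistics for near independence in multivariate extreme values. *Biometrika* 83.
- Leurgans, Moyeed, Silverman (1993). Canonical correlation analysis when the data are curves. *JRSS B* 55.
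- Ma, Yang (2021). Sample canonical correlation coefficients of high-dimensional random vectors with finite rank correlations. arXiv:2102.03297.
- Nelson (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Rakhmanov (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187.
- Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Wedin (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.
- Zhang, Rohe (2018). Understanding regularized spectral clustering via graph conductance. *NeurIPS*.

# Supplementary Material

## A Overview of the Supplementary Material

Section B states the known results we use. Sections C and D prove the three lemmas, Sections E–G the theorems, and Section H the remaining claims.

## B Auxiliary Tools from Prior Works

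**(T1) Joint tails.** Define $\Lambda(\bar\Phi(z))=\mathbb P[u_1>z,v_1>z]$, and $\Lambda(x)=1$ for $x\ge1$. The density of $(u_1,v_1)$ is proportional to $e^{-Q}$, where the positive definite form $Q$ satisfies
$$Q(z+x,z+y)=\frac{z^2+z(x+y)}{1+t}+Q(x,y).$$
So for $z\ge1$, the density is constant up to bounded factors on $[z,z+1/z]^2$. Both this square and the quadrant $(z,\infty)^2$ have probability $\asymp z^{-2}e^{-z^2/(1+t)}$.

Mills' ratio then gives $\Lambda(x)\asymp x^2\big(x^2\log(e/x)\big)^{-t/(1+t)}$ on $(0,1]$. Since $x^2\log(e/x)$ increases there,
$$\Lambda(bx)\le Cb^2\Lambda(x),\qquad n\Lambda(\omega d^\star/n)\asymp\omega^{2/(1+t)},\tag{1}$$
for $b\ge1$ and $1/\log n\le\omega\le\log n$.

**(T2) Noise stability and hypercontractivity** (Borell, 1985; Nelson, 1973). If $\mathbb P[\mathbf u\in A]$ and $\mathbb P[\mathbf v\in B]$ are at most $x$, then $\mathbb P[\mathbf u\in A,\mathbf v\in B]\le\Lambda(x)$. For $q\ge1$,
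$$\big\|\mathbb E[\psi(\mathbf v)\mid\mathbf u]\big\|_q\le\|\psi\|_{1+t^2(q-1)}.$$
These are usually stated when all correlations equal $t$. To reduce to that case, pad the vectors to equal length and generate $\mathbf v$ by adding further noise to a vector $\tilde{\mathbf v}$ with $\operatorname{Cov}(\mathbf u,\tilde{\mathbf v})=t\mathbf I$. Conditioning on $\tilde{\mathbf v}$ contracts every $L^p$ norm. It also replaces $1_B$ by a $[0,1]$-valued function with the same mean, and among such functions an indicator maximizes the joint expectation.

**(T3) VC bounds.** The sets $\{f>0\}$, for $f$ in a $V$-dimensional function space, have VC dimension at most $V$. They induce at most $(2n+1)^V$ subsets of any $2n$ points.

If a class induces at most $S$ such subsets, then with probability at least $1-2\delta$ all its members satisfy
$$|\mathbb P_nA-\mathbb PA|\le\sqrt{\beta\max(\mathbb P_nA,\mathbb PA)},\qquad\beta=4\log(4S/\delta)/n$$
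(Boucheron et al., 2005, Theorem 5.1). This implies $|\mathbb P_nA-\mathbb PA|\le\sqrt{\beta\,\mathbb P_nA}+\beta$.

For a class of VC dimension $V$, a sample of size $C(V+\log(1/\delta))$ meets every member of measure at least $1/4$, with probability at least $1-\delta$ (Blumer et al., 1989).

**(T4) Random matrices** (Davidson and Szarek, 2001; Tropp, 2015, Theorem 5.1.1 and Corollary 6.2.1).

- A standard Gaussian $d\times r$ matrix has norm above $\sqrt d+\sqrt r+x$ with probability at most $e^{-x^2/2}$.
- A sum $\mathbf X$ of independent positive semidefinite $D\times D$ matrices of norm at most $L$ satisfies $\mathbb E\|\mathbf X\|\le2\|\mathbb E\mathbf X\|+L\log D$.
- Suppose a random $d\times d$ matrix has $\|\mathbf X\|$, $\|\mathbb E\mathbf X\mathbf X^\top\|$ and $\|\mathbb E\mathbf X^\top\mathbf X\|$ all at most $L$. Then $\mathbb E\|\mathbb E_n\mathbf X-\mathbb E\mathbf X\|\le\sqrt{2x}+x$, where $x=L\log(2d)/n$.

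**(T5) Remez inequality** (Brudnyi and Ganzburg, 1973). For a convex body $\Omega\subset\mathbb R^r$, a measurable $E\subset\Omega$ and a polynomial $p$ of degree at most $m$,
$$\sup_\Omega|p|\le\big(4r|\Omega|/|E|\big)^m\sup_E|p|.$$

## C Proof of Lemma 1

Let $\lambda_1\ge\lambda_2\ge\cdots$ list the $t_{\mathbf n}$, and let $\Pi$ project onto the centered part of $\mathcal F$. For $j\le d$ we have $\sigma_j(\mathbf R)\le\sigma_j(\Pi\mathcal T)\le\lambda_j$, and the leading Hermite modes attain equality. A maximizer therefore satisfies
$$\sum_{\mathbf n}t_{\mathbf n}^2\|\Pi\Psi_{\mathbf n}\|^2=\sum_{j\le d}\lambda_j^2.$$
The weights $\|\Pi\Psi_{\mathbf n}\|^2$ lie in $[0,1]$ and sum to at most $d$. Equality forces them to sum to $d$, to equal one when $t_{\mathbf n}>\lambda_d$, and to vanish when $t_{\mathbf n}<\lambda_d$.

Hence $\mathcal F$ lies in the span of $1$ and the modes with $t_{\mathbf n}\ge\lambda_d$. Also, whenever at most $d$ modes satisfy $t_{\mathbf n}\ge\theta$, all of them lie in $\mathcal F$. Taking $\theta=t_r$ shows that the maximizer is identifying.

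Now let $D\ge1$ be an integer. Modes of degree at most $D$ have $t_{\mathbf n}\ge t_r^D$. Modes with $t_{\mathbf n}\ge t_r^D>t^{2D}$ have degree below $2D$, so there are at most $(2D)^r$ of them. Taking $D=\lfloor d^{1/r}/2\rfloor$ gives the claimed inclusion. For $D=\lceil rd^{1/r}\rceil$, at least $d$ modes have degree at most $D$. Then $\lambda_d\ge t_r^D$, so all degrees in $\mathcal F$ are below $2D\le4rd^{1/r}$.

If $d>r$, some $f\in\mathcal F$ has degree at least two. It grows at least quadratically on an open cone, so $\mathbb E\exp(f^2/\kappa^2)=\infty$ for every $\kappa$. ∎

## D Proofs of Lemmas 2 and 3

### D.1 Two Preparatory Lemmas

Put $\mathbf T=\operatorname{diag}(t_1,\dots,t_r)$ and
$$\zeta=\max\big(\|\mathbf P\mathbf V-\mathbf U\mathbf T\|,\ \|\mathbf P'\mathbf U-\mathbf V\mathbf T\|\big).$$
For identifying encoders, $\mathbf P\mathbf V-\mathbf U\mathbf T=\mathbf P\boldsymbol\Xi/\sqrt n$, where $\Xi_{ka}=v_a^{(k)}-t_au_a^{(k)}$. These entries are independent centered Gaussians of variance at most one, and are independent of $\mathbf P$. By (T4) and symmetry, with probability at least $1-\delta$,
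$$\zeta\le\big(2\sqrt d+\sqrt{2\log(2/\delta)}\big)/\sqrt n.\tag{2}$$

The next lemma is the residual argument of Wedin (1972).

**Lemma 4 (Perturbation).** For identifying encoders, the projector $\boldsymbol\Pi$ onto $\widehat{\mathcal Y}$ satisfies
$$(t_r-\hat\sigma_{r+1})\|(\mathbf I-\boldsymbol\Pi)\mathbf U\|\le\zeta,\qquad(\hat\sigma_r-t)\|\boldsymbol\Pi\mathbf U\|\le\zeta.$$

*Proof.* Let $\mathbf G=\mathbf P\mathbf P'$, and let $\boldsymbol\Pi'$ be the matching right singular projector, so that $\boldsymbol\Pi\mathbf G=\mathbf G\boldsymbol\Pi'$. Both $\mathbf G\mathbf V-\mathbf U\mathbf T$ and $\mathbf G^\top\mathbf U-\mathbf V\mathbf T$ have norm at most $\zeta$.

Multiply them by $\mathbf I-\boldsymbol\Pi$ and $\mathbf I-\boldsymbol\Pi'$ respectively. The larger of $\|(\mathbf I-\boldsymbol\Pi)\mathbf U\|$ and $\|(\mathbf I-\boldsymbol\Pi')\mathbf V\|$, call it $x$, then satisfies $t_rx\le\hat\sigma_{r+1}x+\zeta$. Multiplying by $\boldsymbol\Pi$ and $\boldsymbol\Pi'$ instead gives $\hat\sigma_ry\le ty+\zeta$, where $y=\max(\|\boldsymbol\Pi\mathbf U\|,\|\boldsymbol\Pi'\mathbf V\|)$. ∎

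Leverage depends on the whole sample. The next lemma confines high leverage to a small deterministic set. Fix $\tau\in(0,1)$. Let $\pi_m(\mathbf u)$ be the probability that the first point of a sample of size $m$ has leverage above $\tau$, given that it equals $\mathbf u$.

**Lemma 5 (Deterministic Envelopes).** For $s\in(0,1)$, put $b=\lceil\log_2(1/s)\rceil$ and $n_b=\lceil n/b\rceil$. Then
$$\{\pi_n>s\}\subset\{\pi_{n_b}>1/2\},\qquad\mathbb P[\pi_{n_b}(\mathbf u)>1/2]\le\frac{4db}{\tau n}.$$
Moreover,
$$\mathbb P\big[\max_k\min(\ell_k,\ell_k')>\tau\big]\le n\int_0^1\mathbb P[\pi_n(\mathbf u)>s,\ \pi_n'(\mathbf v)>s]\,ds.\tag{3}$$

*Proof.* The other $n-1$ points contain $b$ disjoint blocks of size $n_b-1$. Leverage above $\tau$ in the full sample forces leverage above $\tau$ against each block. Hence $\pi_n\le\pi_{n_b}^b$, which gives the inclusion.

By exchangeability, the mean leverage in a sample of size $n_b$ is at most $2d/n_b$. So $\mathbb E\pi_{n_b}\le2d/(\tau n_b)$, and Markov's inequality gives the second claim.

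A union bound shows that the left side of (3) is at most $n\,\mathbb E\min(\pi_n(\mathbf u),\pi_n'(\mathbf v))$, which equals the right side. ∎

### D.2 Proof of Lemma 2

**Step 1: Envelopes.** Fix $\varepsilon>0$, and put $\tau_1=(\log n)^{-2}$ and $\tau_2=n^{-(1-t^2)/2}$. Let $B_j$ be the set $\{\pi_n'>n^{-2}\}$ for $\tau=\tau_j$. With probability at least $1-1/n$, every $k$ with $\ell_k'>\tau_j$ has $\mathbf v^{(k)}\in B_j$. By Lemma 5,
$$\mathbb P[\mathbf v\in B_1]\le n^{-(1+t)/2+o(1)},\qquad\mathbb P[\mathbf v\in B_2]\le n^{-(t+t^2)/2+o(1)}.$$
Define
$$I_1=\{k:\ell_k\le\varepsilon,\ \mathbf v^{(k)}\in B_1\},\qquad I_2=\{k:\ell_k\le\tau_1,\ \mathbf v^{(k)}\in B_2\}.$$
Given the first view, $\mathbf H$ is fixed. For each $j$, the events $\mathbf v^{(k)}\in B_j$ are then independent, with probabilities $p_{jk}=\mathbb P[\mathbf v\in B_j\mid\mathbf u=\mathbf u^{(k)}]$.

**Step 2: The block $I_1$.** Since $\sum_lH_{kl}^2=\ell_k\le1$,
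$$\mathbb E\sum_{k\ne l\in I_1}H_{kl}^2\le\mathbb E\sum_{k,l}\frac{p_{1k}^2+p_{1l}^2}2H_{kl}^2\le\mathbb E\sum_kp_{1k}^2.$$
By (T2) with $q=2$, the right side is at most $n^{1-(1+t)/(1+t^2)+o(1)}\to0$. The diagonal entries of the block are at most $\varepsilon$, so $\|\mathbf H_{I_1I_1}\|\le\varepsilon+o_{\mathbb P}(1)$.

**Step 3: The block $I_2$.** Because $(t+t^2)/2>t^2$, we can fix $q$ with $q(t+t^2)/2>1+t^2(q-1)$. Then (T2) gives $\mathbb E\sum_kp_{2k}^q\to0$, so $\mathbb E\max_kp_{2k}\to0$.

Write $\mathbf H=\mathbf W\mathbf W^\top$, where $\mathbf W$ has orthonormal columns and rows $\mathbf w_k$. Then $\|\mathbf w_k\|^2=\ell_k$ and $\|\mathbf H_{I_2I_2}\|=\|\sum_{k\in I_2}\mathbf w_k\mathbf w_k^\top\|$. Applying (T4) conditionally on the first view,
$$\mathbb E\|\mathbf H_{I_2I_2}\|\le2\,\mathbb E\max_kp_{2k}+\tau_1\log(d+1)\to0.$$

**Step 4: High-leverage observations carry no correlation.** Let $S=\{k:\max(\ell_k,\ell_k')>\tau_2\}$. With high probability, the following holds for every $k\in S$ with $\ell_k\le\ell_k'$. By hypothesis $\ell_k\le\varepsilon$. If $\ell_k>\tau_1$ then $k\in I_1$, and otherwise $k\in I_2$.

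Take $f\in\mathcal F$ and $g\in\mathcal F'$ with $\mathbb E_nf^2=\mathbb E_ng^2=1$. By Cauchy–Schwarz, an index set $I$ contributes at most $\|\mathbf H_{II}\|^{1/2}$ to $\mathbb E_n|fg|$. Indices with $\ell_k>\ell_k'$ are handled symmetrically. Since $\varepsilon$ is arbitrary,
$$\sup_{f,g}\ \frac1n\sum_{k\in S}\big|f(\mathbf u^{(k)})g(\mathbf v^{(k)})\big|=o_{\mathbb P}(1).\tag{4}$$

**Step 5: Clipped products concentrate.** Let $\bar f$ denote $f$ clipped to $[-M,M]$, where $M^2=n\tau_2$. For $f,g\in\mathcal F+\mathcal F'$,
$$\bar f\bar g=\sum_{\iota,\iota'=\pm1}\iota\iota'\int_0^M\!\!\int_0^M1\{\iota f>x,\ \iota'g>y\}\,dx\,dy.$$
Each set here is an intersection of two positivity sets from a space of dimension at most $2d+1$. So (T3) applies with $\delta=1/n$ and $\beta=O(d\log n/n)$. Integrating and using Cauchy–Schwarz, with high probability all such $f,g$ satisfy
$$|\mathbb E_n\bar f\bar g-\mathbb E\bar f\bar g|\le\sqrt{\gamma\,\mathbb E_n|fg|}+\gamma,\qquad\gamma:=4M^2\beta\le n^{-t(1-t)/2+o(1)}.\tag{5}$$

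**Step 6: The spectral gap.** Take $f,g$ as in Step 4, and suppose $\mathbb E_nf\varphi=0$ for each $\varphi\in\{1,u_1,\dots,u_r\}$. All the estimates below are uniform in $f,g$. By (5), $\mathbb E\bar f^2$ and $\mathbb E\bar g^2$ are at most $1+o(1)$.

With high probability, $|\varphi|\le2\sqrt{\log n}<M$ on the sample. Since $|f-\bar f|\le f^2/M$,
$$|\mathbb E_n\bar f\bar\varphi|=|\mathbb E_n(\bar f-f)\varphi|\le2\sqrt{\log n}/M\to0.$$
Together with (5) and $\|\varphi-\bar\varphi\|_2\to0$, this gives $\mathbb E\bar f\varphi=o(1)$.

Every other Hermite mode has correlation at most $t^2$, so $\mathbb E\bar f\bar g\le t^2+o(1)$. By (5), the same bound holds for $\mathbb E_n\bar f\bar g$. For $k\notin S$ no clipping occurs, because $f(\mathbf u^{(k)})^2\le n\ell_k\le M^2$ and likewise for $g$. On $S$ we use $|fg-\bar f\bar g|\le|fg|$ and (4). Hence $\mathbb E_nfg\le t^2+o_{\mathbb P}(1)$.

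Let $\mathbf P_{\mathcal Y}$ project onto $\mathcal Y$. It has rank at most $r$, so
$$\hat\sigma_{r+1}\le\|(\mathbf P-\mathbf P_{\mathcal Y})\mathbf P'\|\le t^2+o_{\mathbb P}(1).$$
Recovery follows from Lemma 4, (2) and $\mathbf U^\top\mathbf U\to\mathbf I_r$. ∎

### D.3 Proof of Lemma 3

The number of observations in $\mathcal Q_n$ is binomial with mean $\mu\to\infty$. The expected number of these with $\min(\ell_k,\ell_k')<1-1/n$ is $o(\mu)$. So with high probability there are $r$ indices with both leverages at least $1-1/n$.

For such an index, $\|(\mathbf I-\mathbf P)\mathbf e_k\|^2=1-\ell_k+1/n\le2/n$, and likewise for $\mathbf P'$. The corresponding $r\times r$ submatrix of $\mathbf P\mathbf P'$ tends to the identity, so $\hat\sigma_r\to1$. By (2), $\zeta\to0$, and Lemma 4 gives $\|\boldsymbol\Pi\mathbf U\|\to0$. Since $\mathbf U^\top\mathbf U\to\mathbf I_r$, all principal angles tend to $\pi/2$. ∎

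This proof uses Gaussianity only to obtain $\zeta\to0$.

## E Proof of Theorem 5.1

**Part (a).** Fix $\tau\in(0,1)$. By Lemma 5, (T2) and (1), the integrand in (3) is at most
$$\Lambda\big(4db/(\tau n)\big)\le C\tau^{-2}\log_2^2(2/s)\,\Lambda(d/n).$$
The right side of (3) is therefore $O(\tau^{-2}n\Lambda(d/n))$. This tends to zero by (1) and the monotonicity of $\Lambda$. Lemma 2 applies.

**Part (b).** Choose $\omega\to\infty$ with $\omega\le\log n$ and $\omega d^\star=o(d)$. Define $z$ by $n\bar\Phi(z)=\omega d^\star$, and split $(z,\infty)$ into $d-r$ intervals of equal Gaussian measure. Obtain $\mathbf h$ by whitening $u_1,\dots,u_r$ together with the indicators that $u_1$ lies in each interval. Define $\mathbf h'$ in the same way.

Let $\mathcal Q_n=\{u_1>z,v_1>z\}$. By (1), $n\mathbb P(\mathcal Q_n)\to\infty$. Given that observation 1 lies in $\mathcal Q_n$, another observation shares its interval in some view with probability at most $2\omega d^\star/(d-r)\to0$. If none does, then $\ell_1=\ell_1'=1$. Lemma 3 applies. ∎

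## F Proof of Theorem 5.2

### F.1 Recovery

By Lemma 1 only the first $r$ coordinates matter, so we treat $\mathbf u,\mathbf v$ as vectors in $\mathbb R^r$. Choose $\omega\to0$ with $\omega\ge1/\log n$ and $d\le\omega d^{\star\star}$. Put $m=(\omega d^\star)^{1/r}$, so that $m\ge n^c$. All degrees in $\mathcal F$ are at most $4rm\sqrt{\log n}$.

Fix $\tau\in(0,1)$. We claim that, uniformly for $1\le b\le\log^2n$,
$$\mathbb P\big[\pi_{n_b}(\mathbf u)>\tfrac12,\ \pi'_{n_b}(\mathbf v)>\tfrac12\big]\le C_\tau\Lambda(bm^r/n).\tag{6}$$
Use (6) in (3) for $s\ge n^{-2}$. By (1), the right side of (3) is then at most $1/n+C_\tau\omega^{2/(1+t)}\to0$, and Lemma 2 applies. It remains to prove (6). We work with a sample of size $n_b$.

**Step 1: Lift to a sphere.** Define $z$ by $n_b\bar\Phi(z)=Km^r$, where $K$ is a large constant chosen in Step 2. Then $z^2\sim(1+t)\log n$. Lift each observation with $\|\mathbf u\|<z$ to
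$$\boldsymbol\theta=\big(\mathbf u,\pm\sqrt{z^2-\|\mathbf u\|^2}\big),$$
using an independent fair sign. On the sphere of radius $z$ in $\mathbb R^{r+1}$, the lifted point has surface density
$$\tfrac12(2\pi)^{-r/2}e^{-\|\mathbf u\|^2/2}\,|\theta_{r+1}|/z\ \ge\ c\,\bar\Phi(z)\,|\theta_{r+1}|.$$
Cover the sphere by $O(z^r)$ geodesic caps of radius one with $1$-separated centers. Identify each cap with the unit ball of $\mathbb R^r$ by the exponential map, whose Jacobian tends to one.

**Step 2: Every cap is well sampled.** Put $J=\lceil64er^2m\rceil$. Let $\mathcal E$ be the following event: in every cap, each set $\{|p|>x\}$ with $\deg p<J$ that fills at least half the cap contains a lifted observation.

For a small constant $c_0$, the region $|\theta_{r+1}|\ge c_0$ fills at least three quarters of each cap. The lifted law dominates $c\bar\Phi(z)$ times the uniform law on this region. By thinning, the sample contains at least $cKm^r$ independent uniform points of the region, except with probability $e^{-cKm^r}$.

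Each set in question has uniform measure at least $1/4$ in the region. These sets are positivity sets of $p^2-x^2$, so their VC dimension is $O(m^r)$. For large $K$, (T3) and a union bound over the caps give $\mathbb P(\mathcal E^c)\le1/n$.

**Step 3: Every cap has total leverage $O(m^r)$.** For $f\in\mathcal F$, let $\|f\|_\infty$ be the maximum of $|f|$ on the sphere. Along a great circle, $f$ is a trigonometric polynomial. By Bernstein's inequality and $z\ge\sqrt{\log n}$, its $J$-th derivative in arc length is at most $(4rm)^J\|f\|_\infty$. So on each cap, the Taylor polynomial $p$ of degree $J-1$ satisfies
$$|f-p|\le\frac{(4rm)^J}{J!}\|f\|_\infty\le(16r)^{-J}\|f\|_\infty.$$

Consider a cap in which $|f|$ attains $\|f\|_\infty>0$. There $\max|p|\ge\|f\|_\infty/2$. By (T5), $|p|>(8r)^{-J}\max|p|$ on at least half the cap. On $\mathcal E$, some observation therefore has $|f|\ge(8r)^{-J}\|f\|_\infty/4$.

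It follows that if $\sum_kf(\mathbf u^{(k)})^2=1$, then $|f-p|\le4\cdot2^{-J}\le1/n$ on every cap. Write $\mathbf H=\mathbf W\mathbf W^\top$ as before, and let $\mathbf W_0$ consist of the rows belonging to one cap. Its columns are entrywise within $1/n$ of a common subspace of dimension at most $J^r$. Since $\|\mathbf W_0\|\le1$ and $\mathbf W_0$ has at most $n^2$ entries, the total leverage of the cap is $\|\mathbf W_0\|_F^2\le J^r+1$.

Put $A=\{\pi_{n_b}>1/2\}$. The expected number of observations in a cap with leverage above $\tau$ is at most $(J^r+1)/\tau+1$. Hence
$$\mathbb P[\mathbf u\in A,\ \boldsymbol\theta\in\text{cap}]\le C_\tau m^r/n_b\le C_\tau\bar\Phi(z).\tag{7}$$

**Step 4: Sum over the caps.** Put $\alpha_a=t_a/(1+t_a)$ and $\chi(\mathbf u)=\exp(\frac12\sum_a\alpha_au_a^2)$. Since $2u_av_a\le u_a^2+v_a^2$, the joint density of $(\mathbf u,\mathbf v)$ is at most $C\chi(\mathbf u)\chi(\mathbf v)$ times the product of its marginals. The left side of (6) is thus at most $C\,\mathbb E[\chi1_A]\,\mathbb E[\chi1_{A'}]$.

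Since $t_1>t_2$, on the sphere we have $\chi\le\exp(\alpha_1z^2/2-c\|\boldsymbol\theta_\perp\|^2)$, where $\boldsymbol\theta_\perp=(\theta_2,\dots,\theta_{r+1})$. For $j\ge1$, only $O(j^r)$ caps meet $\{\|\boldsymbol\theta_\perp\|\le j\}$. Summing (7) over the caps gives
$$\mathbb E\big[\chi1_A1\{\|\mathbf u\|<z\}\big]\le C_\tau\bar\Phi(z)e^{\alpha_1z^2/2}\le C_\tau z^{-1}e^{-z^2/(2+2t)}.$$
Outside the ball we use polar coordinates. The surface integrals of $e^{-c(u_2^2+\dots+u_r^2)}$ over centered spheres are bounded, so
$$\mathbb E\big[\chi1\{\|\mathbf u\|\ge z\}\big]\le C\int_z^\infty e^{-x^2/(2+2t)}dx\le Cz^{-1}e^{-z^2/(2+2t)}.$$
The same bounds hold for $A'$. By (T1), their product is at most $C_\tau\Lambda(Km^r/n_b)$, and (1) gives (6). ∎

### F.2 Breakdown

We interpolate to cancel the nearby observations, and use a power of the Fejér kernel to suppress the distant ones.

**Lemma 6 (Isolating Polynomials).** Let $\eta\in(0,1)$, $L=18/\eta$ and $\rho\ge1$, and let $m\ge1$ be an integer. Let $\mathcal W\subset\mathbb R^r$ be a finite set whose points satisfy $w_1\ge-\rho^2$ and $|w_a|\le\rho$ for $a\ge2$. Suppose at most $m^r/r!$ of them have $w_1>-L$.

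Then for every $\mathbf y\in[0,1]^r$ outside a set of volume at most $4r\eta$, some polynomial $f$ of degree at most $5r\rho m$ satisfies $f(\mathbf y)=1$ and $|f|\le2^{-m}$ on $\mathcal W$.

*Proof.* Since $\binom{m+r}r>m^r/r!$, a nonzero polynomial $p$ of degree at most $m$ vanishes at all points of $\mathcal W$ with $w_1>-L$. Normalize it so that $\max_{[0,1]^r}|p|=1$. By (T5), $|p(\mathbf y)|>\eta^m$ outside a set of volume at most $4r\eta$. Fix such a $\mathbf y$.

Let $\mathbf w\in\mathcal W$ have $w_1\le-L$, and put $\lambda=\|\mathbf w-\mathbf y\|_\infty\ge L$. At least a fraction $1/(2\lambda+1)$ of the segment from the center of the cube to $\mathbf w$ lies in the cube. The one-dimensional case of (T5) gives $|p(\mathbf w)|\le(8\lambda+4)^m\le(9\lambda)^m$.

Let $\nu=\lceil2\rho\rceil$, and define the polynomial $F$ of degree $\nu-1$ by
$$F(\nu^2\sin^2\phi)=\Big(\frac{\sin\nu\phi}{\nu\sin\phi}\Big)^2.$$
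Then $F(0)=1$ and $0\le F(x)\le\min(1,1/x)$ on $(0,\nu^2]$. Set
$$q(\mathbf w)=F(y_1-w_1)^2\prod_{a\ge2}F\big((w_a-y_a)^2\big).$$
This has degree at most $4r\rho$, and $q(\mathbf y)=1$. At the points of $\mathcal W$ with $w_1\le-L$, all arguments of $F$ lie in $[0,\nu^2]$, so $0\le q\le\lambda^{-2}$. Thus $f=pq^m/p(\mathbf y)$ satisfies $|f|\le(9/(\eta\lambda))^m\le2^{-m}$ at those points, and vanishes on the rest of $\mathcal W$. ∎

*Proof of part (b).* Put $\rho=3\sqrt{\log n}$ and $m=\lfloor d^{1/r}/(10r\rho)\rfloor$. By Lemma 1, $\mathcal F$ contains all polynomials of degree at most $5r\rho m$. By hypothesis $m^r/d^\star\to\infty$, so we can choose $\omega\to\infty$ with $\omega\le\log n$ and $\omega d^\star=o(m^r)$.

Define $z$ by $n\bar\Phi(z)=\omega d^\star$. Rescale each view by
$$\mathbf u\mapsto\big(z(u_1-z),u_2,\dots,u_r\big),$$
and let $\mathcal Q_n$ be the set where both rescaled vectors lie in $[0,1]^r$. By (T1) and (1), $n\mathbb P(\mathcal Q_n)\to\infty$. Given that observation 1 lies in $\mathcal Q_n$, its rescaled position has a bounded density and is independent of the other observations.

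Fix $\eta$, and let $\mathcal W$ consist of the other rescaled observations of the first view. With high probability they all have $|u_a|\le2\sqrt{\log n}$, which gives the range conditions of Lemma 6. The expected number with $w_1>-L$ is at most
$$n\bar\Phi(z-L/z)\sim e^L\omega d^\star=o(m^r).$$
So Lemma 6 applies with high probability. Except with conditional probability $C\eta+o(1)$,
$$\ell_1\ge(1+n4^{-m})^{-1}\ge1-1/n.$$
The same holds for $\ell_1'$. Since $\eta$ is arbitrary, Lemma 3 applies. ∎

## G Proof of Theorem 5.3

Given $s_1$, the variable $c$ is uniform on $[0,s_1]$. So $\mathbb E[s_2^j\mid s_1]$ is a polynomial of degree $j$ with leading coefficient $1/(j+1)$. The conditional expectation operator is self-adjoint and polynomials are dense. Its eigenfunctions are therefore the orthogonal polynomials, with eigenvalues $1/(j+1)$, as in Eagleson (1964). By the argument of Section C, a maximizer has $\mathcal F$ and $\mathcal F'$ equal to the polynomials of degree at most $d$.

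We have $\mathbb E[v\mid u]=u/2$ and $\operatorname{Var}(v\mid u)=(1+s_1^2/12)/2$. With high probability this variance is $O(\log^2n)$ on the whole sample. Hence $\zeta^2=O_{\mathbb P}(d\log^2n/n)\to0$, and Lemma 3 remains valid.

Put $\rho=\sqrt{\log n}$ and $m=\lfloor d/(5\rho)\rfloor$, so that $m/\log n\to\infty$. Choose $\omega\to\infty$ with $\omega\le\log n$ and $\omega\log n=o(m)$. Put $z=\log(n/\omega)$, and let $\mathcal Q_n$ be the event $(s_1,s_2)\in[z,z+1]^2$.

The joint density of the sources is $e^{-\max(x,y)}-e^{-x-y}$, which is $\asymp\omega/n$ on this square. So $n\mathbb P(\mathcal Q_n)\to\infty$, and the conditional density is bounded.

In the coordinate $w=s_i-z$, every observation has $w\ge-\rho^2$. Since $\mathbb P[s_i>x]=(1+x)e^{-x}$, the expected number with $w>-L$ is $O(\omega\log n)=o(m)$ for fixed $L$. Also $n4^{-m}\le1/n$ for large $n$. Lemmas 6 and 3 now apply exactly as in Section F.2. ∎

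## H Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Define orthonormal vectors $\mathbf b_a$ by $\mathbf b_a^\top\mathbf h=u_a$. By Assumption 1 they span $\mathcal U$. Then
$$(\widehat{\boldsymbol\Sigma}-\mathbf I)\mathbf b_a=\mathbb E_n[\mathbf hu_a]-\mathbb E[\mathbf hu_a]-(\mathbb E_n\mathbf h)(\mathbb E_nu_a).$$
The last term is $O_{\mathbb P}(\sqrt d/n)$. In the first two terms, replace $u_a$ by $u_a1\{|u_a|\le2\sqrt{\log n}\}$. With high probability the sample average is unchanged. By Bessel's inequality the expectation moves by $O(n^{-1/2})$. The new average has total variance at most $4d\log n/n$. Since $|\sqrt x-1|\le|x-1|$,
$$\|(\widehat{\boldsymbol\Sigma}^{1/2}-\mathbf I)\mathbf b_a\|=O_{\mathbb P}\big(\sqrt{d\log n/n}\big).$$
The matrix $\mathbf O$ is an isometry on the range of $\widehat{\boldsymbol\Sigma}$. It maps $\widehat{\mathcal U}$ to $\widehat{\mathcal Y}$ and $\widehat{\boldsymbol\Sigma}^{1/2}\mathcal U$ to $\mathcal Y$. This proves the pairwise claims in items 1 and 2.

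Whitened identifying encoders embed the correlated source subspaces isometrically. The eigengap of the averaged population projector is therefore a positive constant of the model. The Davis–Kahan theorem gives the rate for the filter.

For item 3, equal mixing matrices give every pair of views the same canonical coordinates. The leading Hermite modes then maximize all pairwise objectives at once, so every maximizer of their sum maximizes each of them. All pairwise targets in a view equal the jointly correlated subspace. By item 2, the averaged estimated projector tends to zero on that subspace. Its $r$ largest eigenvalues are at least $1/(N-1)$, so its leading eigenspace is asymptotically orthogonal to the target. ∎

**Proposition 1.** The event $\{\|\mathbf h\|^2>Kd\}$ has probability at most $1/K$. For a unit vector $\mathbf a$, (T2) and Hölder's inequality give
$$\big\|\mathbb E[\mathbf a^\top(\mathbf h-\tilde{\mathbf h})\mid\mathbf v]\big\|_2\le\|\mathbf a^\top(\mathbf h-\tilde{\mathbf h})\|_{1+t^2}\le K^{\frac12-\frac1{1+t^2}}\to0.$$
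The same holds in the second view, so $\|\mathbb E\tilde{\mathbf h}\tilde{\mathbf h}'^\top-\mathbf R\|\to0$. The last bound in (T4) applies to $\tilde{\mathbf h}\tilde{\mathbf h}'^\top$ with $L=Kd$. Since $Kd\log(2d)/n\to0$, the sampling error also tends to zero. ∎
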